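\documentclass[12pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hmargin=2.5cm,vmargin=2cm]{geometry}
\bibpunct{(}{)}{;}{a}{}{,}

\newcommand{\bs}{\boldsymbol}
\newcommand{\bo}{\mathbf}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\are}{\mathrm{ARE}}
\newcommand{\al}{\bs{\alpha}}
\newcommand{\ep}{\bs{\epsilon}}
\newcommand{\et}{\bs{\eta}}
\newcommand{\ps}{\bs{\psi}}
\newtheorem{result}{Result}[section]
\newtheorem{assumption}{Assumption}[section]

\title{Worst-Case Efficiency of Spatial Sign and Rank Tests\\ for Clustered Multivariate Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rank tests for clustered data are recommended on the understanding that they cannot lose much against the normal theory mixed model. This has been checked only at particular distributions. We prove efficiency bounds that hold for all cluster sizes and all intracluster correlations when whole clusters are assigned to treatments. If the random effects and the errors are spherical in dimension $p\ge 6$, the least Pitman efficiency of the spatial rank test is exactly $[(p-1)(2p-3)/\{2p(p-2)\}]^2$. This is at least $0.878$, tends to one, and is the same for every cluster size. Six is the critical dimension: for $p=5$ clustering lowers the worst case, although it stays above the Hodges--Lehmann value $0.864$, and for $p\le 3$ that value fails. For the spatial sign test the exact bound is $(1-1/p)^2$ for all $p\ge2$. We also obtain bounds without symmetry. In particular, the efficiency of the clustered Wilcoxon test exceeds $2/5$ whatever the shapes of the two distributions. No positive bound exists if the groups are balanced within clusters, or if the random effect is not required to be additive.

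\vspace{10pt}\noindent\textbf{Key words and phrases:}
clustered data; Hodges--Lehmann bound; mixed models; Pitman efficiency; spatial ranks.
\end{abstract}

\section{Introduction}

The case for rank methods rests largely on a theorem of \citet{HL56}: the Pitman efficiency of the Wilcoxon test relative to the $t$ test can be arbitrarily large, but is never below $0.864$. Sign and rank tests are now available for clustered data, both univariate \citep{RGL03,DS05} and multivariate \citep{L03,LNO07,HLNO09}. \citet{NLOP10} brought the multivariate tests into one framework, derived their limiting distributions, and computed their efficiencies at normal and $t$ distributions. These computations leave open whether the guarantee that motivates the tests survives clustering.

The lower bounds known to us concern independent observations. In the multivariate case they have been obtained for tests based on pseudo-Mahalanobis ranks \citep{HP02} and on optimal transport \citep{DBS21,HS25}. For spatial signs and ranks \citep{B83,C92,MO95}, efficiency formulas and their values at $t$ distributions are due to \citet{MOT97}; see \citet{MNOR23} for recent asymptotic theory.

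Let $\bo Y$ be an $n\times p$ data matrix, and let $\bo X$ and $\bo Z$ be the indicator matrices of the groups and of the $d$ clusters. In the mixed model
$$\bo Y=\bo X\bs\beta+\bo E,\qquad \bo E=(\ep_1,\ldots,\ep_n)',$$
each $\ep_i$ is the sum of a random effect $\al$, shared by the cluster, and an individual error $\bo e$. A bound for independent observations controls the variance of the score of one observation. In large clusters this variance hardly matters. The efficiency is then decided by the covariance between the scores of two members of a cluster, which depends on the two unknown distributions separately. The task is to bound this covariance.

Our main result is that, for spherical $\al$ and $\bo e$ and for $p\ge 6$, the efficiency of the spatial rank test in a cluster randomized design is at least
\begin{equation}\label{hp}
h_p=\left[\frac{(p-1)(2p-3)}{2p(p-2)}\right]^2,
\end{equation}
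and that this constant is the best possible in every such design. Thus $h_6=225/256$, $h_{10}=0.914$ and $h_p\to1$.

Section \ref{sec:model} describes the model and reduces the problem to one inequality. Section \ref{sec:sph} proves the sharp bounds for ranks and signs, and weaker bounds for ranks in dimensions three to five. Section \ref{sec:nonsph} removes sphericity. Section \ref{sec:eff} shows by examples that the restrictions on the dimension, the design and the model are needed.

\section{A Semiparametric Mixed Model}\label{sec:model}

\begin{assumption}Distributional assumptions.
\begin{itemize}
\item[(M1)] If observation $i$ belongs to cluster $j$, then $\ep_i=\al_j+\bo e_i$. The $\al_j$ are copies of $\al$, the $\bo e_i$ are copies of $\bo e$, and all of them are independent.
\item[(M2)] The vectors $\al$ and $\bo e$ have mean zero and finite covariance matrices $\bs\Omega$ and $\bs\Sigma$, and $\ep=\al+\bo e$ has a bounded density $f$.
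\end{itemize}
\end{assumption}
Either $\al$ or $\bo e$ may be zero. We call the model \emph{spherical} if both distributions are invariant under orthogonal transformations. A tilde denotes an independent copy, $\et=\bo e-\tilde{\bo e}$, and $\bo N$ is a $N_p(\bo 0,\bo I_p)$ vector independent of everything else.

We consider three score functions $\bo T$: the identity, which gives Hotelling's test; the spatial sign $\bo S(\bo y)=\bo y/\|\bo y\|$, with $\bo S(\bo 0)=\bo 0$; and the population spatial rank $E\,\bo S(\bo y-\ep)$. Signs are used only in spherical models with $p\ge2$. For $p=1$ the rank score is that of Wilcoxon. Put $\ps(\bo x)=E\,\bo T(\bo x+\bo e)$ and
$$\bo A=\nabla_{\bo x}E\,\bo T(\bo x+\ep)\big|_{\bo x=\bo 0},\qquad
\bo B=E\{\bo T(\ep)\bo T(\ep)'\},\qquad
\bo C=E\{\ps(\al)\ps(\al)'\}.$$
Thus $\bo C$ is the covariance between the scores of two members of a cluster. For the identity score, $\bo A=\bo I_p$, $\bo B=\bs\Omega+\bs\Sigma$ and $\bo C=\bs\Omega$. Let $\nabla\bo S(\bo y)=\|\bo y\|^{-1}\{\bo I_p-\bo S(\bo y)\bo S(\bo y)'\}$. For signs $\bo A=E\,\nabla\bo S(\ep)$, and for ranks
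\begin{equation}\label{rank}
\ps(\bo x)=E\,\bo S(\bo x-\tilde\al+\et),\qquad \bo A=E\,\nabla\bo S(\al-\tilde\al+\et),
\end{equation}
except that $A=2\int f^2$ when $p=1$.

Let $\bo W$ be a diagonal matrix of nonnegative weights. In the several samples problem, let $\bo X_0$ be $\bo X$ with its columns centered at their weighted means and one column deleted. In the one-sample problem, where $\ep$ is taken to be centrally symmetric and signed ranks are used, let $\bo X_0=\bo 1_n$. The design enters through
$$\bo D_B=\lim_{d\to\infty} n^{-1}\bo X_0'\bo W^2\bo X_0,\qquad
\bo D_C=\lim_{d\to\infty} n^{-1}\bo X_0'\bo W(\bo Z\bo Z'-\bo I_n)\bo W\bo X_0,$$
where $\bo D_B$ is assumed positive definite. By \citet[Results 3.2 and 4.2]{NLOP10}, under their regularity conditions the weighted score statistic has a noncentral chi-square limit under local shifts, with noncentrality parameter
\begin{equation}\label{ncp}
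\bs\delta'\left[\bo D_B\otimes(\bo A^{-1}\bo B\bo A^{-1})+\bo D_C\otimes(\bo A^{-1}\bo C\bo A^{-1})\right]^{-1}\bs\delta .
\end{equation}
The vector $\bs\delta\ne\bo 0$ describes the shift and does not depend on the score. The asymptotic relative efficiency (ARE) is (\ref{ncp}) divided by its value for the identity score with the same weights. All our results are statements about this ratio.

If $\bo X_0$ has one column we write $\gamma=D_C/D_B$ and
$$\bo V=\bo A^{-1}(\bo B+\gamma\bo C)\bo A^{-1},\qquad \bo V_H=\bs\Sigma+(1+\gamma)\bs\Omega .$$
Up to a common factor, these are the asymptotic covariance matrices of the score-based estimate and of the estimate based on means.

We call a design \emph{positive} if $\bo D_C$ is positive semidefinite. This holds whenever the rows of $\bo X_0$ are constant within clusters, because each cluster then contributes a nonnegative multiple of a matrix $\bo x\bo x'$. One-sample designs and cluster randomized designs are therefore positive, for all cluster sizes and weights. In these designs, and in a spherical model with intracluster correlation $\rho$, the weights $[1+(m_j-1)\rho]^{-1}$ for clusters of size $m_j$ make Hotelling's test the generalized least squares test of the normal mixed model. Independent observations give the positive design $\bo D_C=\bo 0$.

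Two reductions will be used throughout.
\begin{itemize}
\item[(R1)] The model with random effect $\al+\bo e$ and error zero has the same matrix $\bo A$, and its matrix $\bo C$ is the original $\bo B$. A bound on $\bo C$ in terms of $\bs\Omega$, applied to this model, is a bound on $\bo B$ in terms of $\bs\Omega+\bs\Sigma$.
\item[(R2)] If $\bo e$ is replaced by $\bo e+\sigma\bo N$ and $\sigma\to0$, then $\bo A$, $\bo B$ and $\bo C$ converge to their original values. It is therefore enough to treat \emph{smooth} models, in which $\bo e$ has such a normal component.
\end{itemize}
In (R2), $\bo B$ and $\bo C$ converge by bounded convergence. For $p\ge2$, $\nabla\bo S$ is the sum of an integrable function and a bounded continuous one, so its convolution with a bounded density is bounded and continuous; hence $\bo A$ converges. For $p=1$ the smoothed density converges to $f$ in $L^2$.

In a spherical model all five matrices are multiples of $\bo I_p$. With $\lambda=(p-1)/p$ and $p\ge2$, we have $\bo A=a\bo I_p$, where $a=\lambda E\|\ep\|^{-1}$ for signs and $a=\lambda E\|\ep-\tilde\ep\|^{-1}$ for ranks. For $p=1$ put $a=A$. In a cluster randomized design with equal weights and clusters of size $m$, $\bo D_C=(m-1)\bo D_B$. If $\bs\Omega\neq\bo 0$, then as $m\to\infty$ the ARE tends to
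$$\are_\infty=\frac{a^2E\|\al\|^2}{E\|\ps(\al)\|^2}.$$
Conversely, suppose that $\are_\infty\ge h$ in all smooth spherical models. By (R1) and (R2), $\bo A^{-1}\bo C\bo A^{-1}\le\bs\Omega/h$ and $\bo A^{-1}\bo B\bo A^{-1}\le(\bs\Omega+\bs\Sigma)/h$ in all spherical models. Substituting in (\ref{ncp}), we obtain:

\begin{result}\label{res:red}
For signs and for ranks, the infimum of the ARE over all spherical models, positive designs and shifts equals the infimum of $\are_\infty$ over smooth spherical models.
\end{result}
For the rank test we denote this infimum by $\mathcal E_p$.

\section{Spherical Case}\label{sec:sph}

\subsection{Spherical averages}

Let $\bo u,\bo u_1,\bo u_2,\bo u_3$ be uniform on the unit sphere and let $\tau$ have density $pt^{p-1}$ on $(0,1)$, all independent. Then $\tau\bo u$ is uniform in the unit ball. Since $\bo S$ has divergence $(p-1)/\|\bo y\|$, the divergence theorem gives, for $p\ge2$,
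\begin{equation}\label{div}
E\{\bo u'\bo S(r\bo u+\bo x)\}=\lambda r\,E\|r\tau\bo u+\bo x\|^{-1}.
\end{equation}
This is a spherical form of the zero bias identity of \citet{GR97}. Define
$$J(r_1,r_2,s)=E\|r_1\bo u_1+r_2\bo u_2+s\bo u_3\|^{-1},\qquad
M(r_1,r_2,s)=E\|r_1\bo u_1+r_2\bo u_2+s\bo u_3\|,$$
and abbreviate $J(r,s)=J(r,0,s)$. These functions are symmetric in their arguments.

\begin{result}\label{res:conv}
Regard $J$ and $M$ as functions of any one argument $r$, the others being fixed.
\begin{itemize}
\item[(a)] If $p\ge3$, then $J$ is nonincreasing, $rJ$ is concave in $r$, and $M$ is concave in $r^2$.
\item[(b)] If $p\ge5$, then $J$ is convex in $r^2$.
\end{itemize}
\end{result}

\begin{proof}
The sum of the other two terms is spherical. For the claims on $J$ it is thus enough to consider $J(r,s)$, and the case $s=0$ is trivial. The first coordinate $x$ of $\bo u$ has density $w(x)=w(0)(1-x^2)^{(p-3)/2}$ on $(-1,1)$, which is nonincreasing in $|x|$. If $\zeta_1$ is the first coordinate of a spherical vector $\bs\zeta$, then $P(|\zeta_1|\le t)/(2t)\to w(0)E\|\bs\zeta\|^{-1}$ as $t\to0$, by monotone convergence. For $\bs\zeta=r\bo u_1+s\bo u_2$ the same limit can be computed by convolution. This gives
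\begin{equation}\label{Jform}
J(r,s)=\frac{E\,w(rx/s)}{s\,w(0)}=\frac1s\,E\left(1-\frac{r^2x^2}{s^2}\right)_+^{(p-3)/2},
\end{equation}
where for $p=3$ the power is read as an indicator. Monotonicity and (b) follow.

Next, $rJ(r,s)$ is a positive multiple of $\int w(y/r)w(y/s)\,dy$. Since $w$ is a mixture of indicators of intervals $[-c,c]$, this is a mixture of the concave functions $r\mapsto\int_{-cr}^{cr}w(y/s)\,dy$. Finally, (\ref{div}) gives $\partial M(r,r_2,s)/\partial(r^2)=\frac12\lambda E\,J(\tau r,r_2,s)$, which is nonincreasing in $r$.
\end{proof}

Convexity in the squared radius is a known tool. It is used for Khinchin inequalities by \citet{KK01} and \citet{BC02}, and by \citet{FM23} to show that the sphere minimizes certain interaction energies.

\subsection{Spatial ranks}

\begin{result}\label{res:main}
Let $p\ge6$. In every positive design and for every shift, the infimum of the ARE of the spatial rank test over all spherical models is $h_p$. For independent observations this holds also when $p=5$.
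\end{result}

The proof has two steps. The first identifies the least favorable random effect for each error distribution. Write
$$K(s)=J(1,1,s),\qquad K_*(s)=E\,J(\tau,1,s).$$

\begin{result}\label{res:sphere}
Let $p\ge5$. For the rank score in a spherical model with $E\|\al\|^2=1$,
$$a\ge\lambda E\,K(\|\et\|)\qquad\hbox{and}\qquad \{E\|\ps(\al)\|^2\}^{1/2}\le\lambda E\,K_*(\|\et\|).$$
If $\al$ is uniform on the unit sphere, both hold with equality, for every $p\ge2$.
\end{result}

\begin{proof}
The statement on equality follows from (\ref{rank}) and (\ref{div}). In general write $\al=R_1\bo u_1$, $-\tilde\al=R_2\bo u_2$ and $\et=s\bo u_3$, with independent radii $R_1,R_2,s$. Then $a=\lambda E\,J(R_1,R_2,s)$. The first inequality follows from Result \ref{res:conv}(b) and Jensen's inequality, applied to $R_1^2$ and then to $R_2^2$.

For the second, write $\ps(r\bo u)=q(r)\bo u$, where $q\ge0$ by (\ref{div}). Put $c=\{Eq(R_1)^2\}^{1/2}$ and $v_i=q(R_i)/c$, so that $v_1$ and $v_2$ are independent with $Ev_i^2=1$. Let $\bo y=R_1\bo u_1+R_2\bo u_2+s\bo u_3$. Because $E\{\bo S(\bo y)\mid R_i,\bo u_i\}=q(R_i)\bo u_i$ for $i=1,2$,
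$$2c=E\{(v_1\bo u_1+v_2\bo u_2)'\bo S(\bo y)\}.$$
We now add and subtract the noise. As $\|\bo S(\bo y)\|\le1$,
\begin{equation}\label{young}
(v_1\bo u_1+v_2\bo u_2)'\bo S(\bo y)\le\|v_1\bo u_1+v_2\bo u_2+s\bo u_3\|-s\bo u_3'\bo S(\bo y).
\end{equation}
By (\ref{div}), the conditional expectation of the right side given $s$ is the left side of
\begin{equation}\label{jensen}
E\,M(v_1,v_2,s)-\lambda s^2E\,J(R_1,R_2,\tau s)\le M(1,1,s)-\lambda s^2E\,J(1,1,\tau s).
\end{equation}
This inequality is Jensen's again, since $M$ is concave and $J$ is convex in each squared argument. When $R_1=R_2=v_1=v_2=1$, (\ref{young}) is an equality. The right side of (\ref{jensen}) is therefore
$$E\{(\bo u_1+\bo u_2)'\bo S(\bo u_1+\bo u_2+s\bo u_3)\}=2\lambda K_*(s).$$
Averaging over $s$ completes the proof.
\end{proof}

The second step shows that, when $p\ge6$, the least favorable error is zero.

\begin{result}\label{res:noise}
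Let $\theta=h_p^{-1/2}$. If $p\ge3$, then $K_*(0)=\theta K(0)$. If $p\ge6$, then $K_*(s)\le\theta K(s)$ for all $s\ge0$.
\end{result}

\begin{proof}
Put $L=\|\bo u_1+\bo u_2\|$ and $L_*=\|\tau\bo u_1+\bo u_2\|$, so that $K(s)=E\,J(L,s)$ and $K_*(s)=E\,J(L_*,s)$. Let $g(t)$ and $g_*(t)$ be the densities in $\mathbb R^p$ of $\bo u_1+\bo u_2$ and $\tau\bo u_1+\bo u_2$ at distance $t\in(0,2)$ from the origin.

The variable $L^2/4$ has the beta distribution with both parameters $(p-1)/2$. Hence $g(t)\propto t^{-1}(4-t^2)^{(p-3)/2}$. A point at distance $t$ from the origin lies in the unit ball around $\bo u_2$ with probability $P(x\ge t/2)$, so $g_*(t)$ is this probability divided by the volume of the ball. It follows that $dg_*/dt$ is a constant multiple of $tg(t)$. Integration by parts against $t^p$, with $EL^2=2$, identifies the constant:
$$\frac{dg_*}{dt}=-\frac p2\,t\,g(t).$$
Integration against $t^{p+z}$ gives $(p+z)EL_*^z=(p/2)EL^{z+2}$. By the formula for beta moments,
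$$\frac{EL_*^z}{EL^z}=\frac{2p(p-1+z)}{(p+z)(2p-2+z)},\qquad z>1-p.$$
At $z=-1$ the ratio is $\theta$, which proves the first claim. At $z=-3$, for $p\ge5$, it is $2p(p-4)/\{(p-3)(2p-5)\}$. This is at least $\theta$ if and only if $p^2-7p+9\ge0$, that is, $p\ge6$. For such $p$,
\begin{equation}\label{mom}
\theta EL^{-1}-EL_*^{-1}=0,\qquad \theta EL^{-3}-EL_*^{-3}\le0 .
\end{equation}

We finish with a crossing argument of the kind used by \citet{KN63}. Let $k=\theta g-g_*$. Then
$$\frac{dk}{dt}=\frac{g(t)}{t(4-t^2)}\left\{\frac p2\,t^2(4-t^2)-\theta(4-t^2)-\theta(p-3)t^2\right\}.$$
The expression in braces is a concave quadratic in $t^2$, negative at $t=0$ and at $t=2$. Moreover $k(0+)=\infty$, $k(2-)=0$, and $k$ takes negative values by the first relation in (\ref{mom}). So $k$ decreases, increases, and decreases again to zero. It is negative on an interval $(t_1,t_2)$ with $0<t_1<t_2<2$, and nonnegative elsewhere.

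Fix $s$. By Result \ref{res:conv}, $tJ(t,s)=J(1,s/t)$ is a convex nonincreasing function of $t^{-2}$. Let $b_0-b_1t^{-2}$ be the chord that agrees with it at $t_1$ and $t_2$; then $b_1\ge0$. The function lies below the chord between $t_1$ and $t_2$ and above it elsewhere, so that
$$\{J(t,s)-b_0t^{-1}+b_1t^{-3}\}\,k(t)\ge0,\qquad 0<t<2 .$$
Integrating over the ball of radius two and using (\ref{mom}), we get
$$\theta K(s)-K_*(s)\ge b_0(\theta EL^{-1}-EL_*^{-1})-b_1(\theta EL^{-3}-EL_*^{-3})\ge0,$$
as claimed.
\end{proof}

\begin{proof}[Proof of Result \ref{res:main}]
Rescaling the data does not change $\are_\infty$, so we may take $E\|\al\|^2=1$. For $p\ge6$, Results \ref{res:sphere} and \ref{res:noise} give $\are_\infty\ge\theta^{-2}=h_p$, and Result \ref{res:red} gives the lower bound. For independent observations only $\bo B$ matters. By (R1) we then need only $\et=\bo 0$, and $p\ge5$ suffices.

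For sharpness take $\al=\bo u$ and $\bo e=\sigma\bo N$, and let $\sigma\to0$. Then $\bs\Omega=\bo I_p/p$ and $\bs\Sigma\to\bo 0$. Both $\bo B$ and $\bo C$ tend to $\lambda^2K_*(0)^2\bo I_p/p$, by bounded convergence. Also $a\to\lambda K(0)$, by Fatou's lemma and because $K\le K(0)$. By (\ref{ncp}) the ARE tends to $h_p$, whatever the design and the shift.
\end{proof}

\subsection{Dimensions three to five}

Below dimension six the second relation in (\ref{mom}) is no longer available. We will use the following consequence of Chebyshev's association inequality, applied twice. If $G\ge0$ is nonincreasing and $r^2G(r)$ is nondecreasing, then for any $R\ge0$,
\begin{equation}\label{cheb}
E\{R^2G(R)^2\}\le E\,G(R)\;E\{R^2G(R)\}\le\{E\,G(R)\}^2ER^2 .
\end{equation}

\begin{result}\label{res:low}
We have $\mathcal E_5\ge0.93^2>0.864$, $\mathcal E_4\ge36/49$ and $\mathcal E_3\ge16/25$.
\end{result}

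\begin{proof}
Let $p=5$. By Result \ref{res:sphere} it is enough to show that $K\ge0.93K_*$. Formula (\ref{Jform}) gives $J(r,s)=1/s-r^2/(5s^3)$ for $r\le s$. The densities of $L$ and $L_*$ on $(0,2)$ are $\frac3{16}t^3(4-t^2)$ and $5t^4(\frac12-\frac38t+\frac1{32}t^3)$. For $s\ge2$ we get $K/K_*=(s^2-\frac25)/(s^2-\frac{12}{35})\ge\frac{63}{64}$. For $s\le2$ integration gives
\begin{equation}\label{five}
K(s)=\frac45-\frac{s^2}5+\frac{s^3}{16}-\frac{s^5}{640},\qquad
K_*(s)=\frac67-\frac{s^2}5+\frac{3s^4}{56}-\frac{s^5}{64}+\frac{3s^7}{8960}.
\end{equation}
Using $s^7\le4s^5$, we obtain
$$K(s)-0.93K_*(s)\ge0.00285+s^2\{P(s)-0.014\},$$
where $P(s)=0.0625s-0.05s^2+0.0117s^3$ is nonnegative for $s\ge0$. The right side is thus positive for $s\le0.45$. The cubic $P$ exceeds $0.018$ at $s=0.45$ and at its only local minimum, $s=25/13$. Hence the right side is positive on $[0.45,2]$ as well.

Now let $p\ge3$ and let the model be smooth. Then $F(r_1,r_2)=E\,J(r_1,r_2,\|\et\|)$ is continuously differentiable. By Result \ref{res:conv}(a), $r_1F$ is concave in $r_1$. It lies below its tangent, which means that
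$$F(tr_1,r_2)\le F(r_1,r_2)-(t^{-1}-1)\,r_1\partial_1F(r_1,r_2),\qquad 0<t\le1,$$
and similarly in $r_2$. Also $tF(tr_1,tr_2)=E\,J(r_1,r_2,\|\et\|/t)$ is nondecreasing in $t$, so that $-r_1\partial_1F-r_2\partial_2F\le F$. Adding the two tangent inequalities gives
\begin{equation}\label{two}
F(tr_1,r_2)+F(r_1,tr_2)\le(1+t^{-1})F(r_1,r_2).
\end{equation}
Let $R_1,R_2$ be independent copies of $\|\al\|$. By (\ref{div}), $\|\ps(r\bo u)\|=rG(r)$ with $G(r)=\lambda E\,F(\tau r,R_2)$. This $G$ is nonincreasing, and $rG(r)$, being concave and nonnegative on $[0,\infty)$, is nondecreasing. By symmetry, (\ref{two}) and $E\tau^{-1}=p/(p-1)$,
$$E\,G(R_1)\le\frac{2p-1}{2p-2}\,\lambda E\,F(R_1,R_2)=\frac{2p-1}{2p-2}\,a .$$
Inequality (\ref{cheb}) now gives $\are_\infty\ge\{(2p-2)/(2p-1)\}^2$.
\end{proof}

\subsection{Spatial signs}

For signs, clustering does not lower the worst case in any dimension.

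\begin{result}\label{res:sign}
Let $p\ge2$. In every positive design and for every shift, the infimum of the ARE of the spatial sign test over all spherical models is $(1-1/p)^2$.
\end{result}

\begin{proof}
Take a smooth model. By symmetry, $2\ps(\bo x)=E\{\bo S(\bo e+\bo x)-\bo S(\bo e-\bo x)\}$. The inequality of \citet{DW64} states that $\|\bo S(\bo y)-\bo S(\bo z)\|\le2\|\bo y-\bo z\|/(\|\bo y\|+\|\bo z\|)$ for nonzero Euclidean vectors. Hence $\|\ps(\bo x)\|\le\|\bo x\|G(\|\bo x\|)$, where
$$G(r)=E\,\frac2{\|\bo e+r\bo u\|+\|\bo e-r\bo u\|}.$$
The denominator is even and convex in $r$, so $G$ is nonincreasing. The same reasoning applied to $\|\bo u+\bo e/r\|+\|\bo u-\bo e/r\|$ shows that $rG(r)$ is nondecreasing. Convexity of $1/t$ gives $G(r)\le E\|r\bo u+\bo e\|^{-1}$, and so $E\,G(\|\al\|)\le a/\lambda$. By (\ref{cheb}), $\are_\infty\ge\lambda^2$.

For $\al=\bo u$, $\bo e=\sigma\bo N$ and $\sigma\to0$, we have $a\to\lambda$ and $\bo B,\bo C\to\bo I_p/p$. The ARE then tends to $\lambda^2$ in every positive design.
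\end{proof}

\section{Nonspherical Case}\label{sec:nonsph}

In this section the score is the rank score and $\bo X_0$ has one column. The ARE may now depend on the direction of the shift.

\subsection{Arbitrary random effects}

The sharp constant remains valid, on average over directions, for random effects of any shape if the errors are normal, multivariate $t$, or another normal scale mixture.

\begin{result}\label{res:mix}
Let $p\ge6$, let $\bo e$ be a scale mixture of $N_p(\bo 0,\bo I_p)$, and let $\al$ be arbitrary. Then
$$h_p\tr(\bo B+\gamma\bo C)\le(\tr\bo A/p)^2\tr\bo V_H\qquad\hbox{for all }\gamma\ge0 .$$
If in addition $\bs\Omega$ is a multiple of $\bo I_p$, the ARE averaged uniformly over the directions of $\bs\delta$ is at least $h_p$.
\end{result}

\begin{proof}
The scale of $\bo e$ may be zero, so by (R1) it suffices to show that $h_p\tr\bo C\le(\tr\bo A/p)^2$ when $\tr\bs\Omega=1$. Write $\et=\sigma\bo N$ with a random $\sigma\ge0$. Put $\bo y=\al-\tilde\al+\et$, $c=(\tr\bo C)^{1/2}$, $\bo v=\ps(\al)/c$ and $\tilde{\bo v}=\ps(\tilde\al)/c$. As in (\ref{young}),
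\begin{equation}\label{young2}
2c=E\{(\bo v-\tilde{\bo v})'\bo S(\bo y)\}\le E\|\bo v-\tilde{\bo v}+\et\|-E\{\et'\bo S(\bo y)\}.
\end{equation}
Gaussian integration by parts gives $E\{\et'\bo S(\bo y)\}=(p-1)E(\sigma^2\|\bo y\|^{-1})$. Also $\tr\bo A/p=\lambda E\|\bo y\|^{-1}$.

Let $\bs\zeta$ have characteristic function $\phi$, and let $\bs\xi\sim N_p(\bo 0,2t\bo I_p)$. For fixed $\sigma$,
$$E\exp(-t\|\bs\zeta-\tilde{\bs\zeta}+\sigma\bo N\|^2)=E\{|\phi(\bs\xi)|^2\exp(-\sigma^2\|\bs\xi\|^2/2)\}.$$
Replacing $\bs\zeta$ by its spherical version $\|\bs\zeta\|\bo u$ averages $\phi$ over spheres, which cannot increase the right side. Now $\|\bo x\|^{-1}$ is a positive mixture of the functions $\exp(-t\|\bo x\|^2)$, and $\|\bo x\|$ is a positive mixture of the functions $1-\exp(-t\|\bo x\|^2)$. Passing to the spherical versions of $\bo v$ and $\al$ therefore cannot decrease the right side of (\ref{young2}), and cannot increase $E\|\bo y\|^{-1}$.

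The Jensen steps in the proof of Result \ref{res:sphere} used only that the radii have second moment one. They give $c\le\lambda EK_*(\|\et\|)$ and $\tr\bo A/p\ge\lambda EK(\|\et\|)$. The first claim follows from Result \ref{res:noise}.

If $\bo V_H=\nu\bo I_p$, the average ARE is $\nu\tr(\bo V^{-1})/p$. The second claim follows from the Cauchy--Schwarz inequality $\tr(\bo V^{-1})\ge(\tr\bo A)^2/\tr(\bo B+\gamma\bo C)$.
\end{proof}

\subsection{Arbitrary random effects and errors}

Finally we assume nothing beyond (M1) and (M2). Put $h_0=(1+3^{-1/2})^{-2}=0.4019\ldots$

\begin{result}\label{res:univ}
For every $p\ge1$ and every $\gamma\ge0$,
$$h_0\tr(\bo A\bo V)\le\tr(\bo A\bo V_H).$$
In particular, the ARE of the clustered Wilcoxon test $(p=1)$ is at least $h_0$. The same bound holds for the spatial rank test if the distributions of $\al$ and $\bo e$ are invariant under permutations and sign changes of the coordinates.
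\end{result}

\begin{proof}
In the two special cases all the matrices are multiples of the identity, so only the trace inequality needs proof. By (R1) and (R2) it suffices to show that $h_0\tr(\bo A^{-1}\bo C)\le\tr(\bo A\bs\Omega)$ in smooth models.

First let $p=1$ and $C>0$. Let $g$ be the density of $e$, let $\omega^2$ be the variance of $\alpha$, and put $\Gamma=E|\alpha-\tilde\alpha|$. The variable $E\{\operatorname{sign}(\alpha-\tilde\alpha)\mid\alpha\}$ has mean zero, variance at most $1/3$, and covariance $\Gamma/2$ with $\alpha$. Hence $\Gamma/2\le\omega/\sqrt3$.

For an interval $I$ of length $\ell$, Jensen's inequality given $(e,\tilde e)$ and the triangle inequality yield
\begin{equation}\label{interval}
\|1_I*g\|_2^2=E(\ell-|e-\tilde e|)_+\le E(\ell+\Gamma-|\epsilon-\tilde\epsilon|)_+\le(\ell+\Gamma)^2\|f\|_2^2 .
\end{equation}
The last step holds because the density of $\epsilon-\tilde\epsilon$ is at most $\|f\|_2^2$.

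The function $v=\psi/\sqrt C$ is nondecreasing, with $Ev(\alpha)=0$ and $Ev(\alpha)^2=1$. Put $H(x)=E\{v(\alpha)1(\alpha>x)\}$. Then $H$ is unimodal, $0\le H\le\frac12E|v(\alpha)|\le\frac12$, and $\int H=E\{\alpha v(\alpha)\}\le\omega$. Write $H=\int_0^{1/2}1_{I_t}\,dt$, where the $I_t=\{H>t\}$ are intervals. Minkowski's inequality and (\ref{interval}) give
$$\|H*g\|_2\le\left(\int H+\frac\Gamma2\right)\|f\|_2\le h_0^{-1/2}\omega\|f\|_2 .$$
The derivative of $\psi$ at $x$ is $2\int g(y-x)f(y)\,dy$. Therefore
$$\sqrt C=E\{v(\alpha)\psi(\alpha)\}=\int H\,d\psi=2\int(H*g)f\le2h_0^{-1/2}\omega\|f\|_2^2=h_0^{-1/2}\omega A,$$
which is the claim for $p=1$.

For general $p$, let $\psi_{\bo u}$, $A_{\bo u}$ and $C_{\bo u}$ belong to the univariate model $(\bo u'\al,\bo u'\bo e)$, and let $E_{\bo u}$ denote the average over the unit sphere. We have $\bo S(\bo x)=\kappa E_{\bo u}\{\bo u\operatorname{sign}(\bo u'\bo x)\}$ for a constant $\kappa>0$. Consequently
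$$\ps(\bo x)=\kappa E_{\bo u}\{\bo u\,\psi_{\bo u}(\bo u'\bo x)\},\qquad \bo A=\kappa E_{\bo u}(A_{\bo u}\bo u\bo u').$$
By the Cauchy--Schwarz inequality, $\{\bo b'\ps(\bo x)\}^2\le\bo b'\bo A\bo b\cdot\kappa E_{\bo u}\{\psi_{\bo u}(\bo u'\bo x)^2/A_{\bo u}\}$ for every $\bo b$. Take $\bo b=\bo A^{-1}\ps(\bo x)$, average over $\bo x=\al$, and apply the univariate bound:
$$\tr(\bo A^{-1}\bo C)\le\kappa E_{\bo u}(C_{\bo u}/A_{\bo u})\le h_0^{-1}\kappa E_{\bo u}(A_{\bo u}\bo u'\bs\Omega\bo u)=h_0^{-1}\tr(\bo A\bs\Omega).$$
This completes the proof.
\end{proof}

The trace inequality compares the asymptotic risks of the two estimates under the quadratic loss with matrix $\bo A$. It also gives $\mathcal E_p\ge h_0$ for every $p$.

\section{Efficiency Studies}\label{sec:eff}

\subsection{The role of the dimension}

\begin{result}\label{res:upper}
The sequence $\mathcal E_p$ is nondecreasing. Moreover $\mathcal E_5<h_5=196/225$, $\mathcal E_3\le625/729<0.864$ and $\mathcal E_1<0.839$.
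\end{result}

\begin{proof}
Take a smooth spherical model in $\mathbb R^p$ and a uniformly distributed orthogonal projection $\bo P$ of rank $k$. Let $\ps_{\bo P}$ and $a_k$ belong to the $k$-variate model $(\bo P\al,\bo P\bo e)$. By equivariance, $\bo S(\bo x)=\kappa E_{\bo P}\bo S(\bo P\bo x)$ for some $\kappa>0$, and $E\bo P=(k/p)\bo I_p$. Hence $\ps(\bo x)=\kappa E_{\bo P}\ps_{\bo P}(\bo P\bo x)$ and $a=\kappa a_kk/p$. As $\ps_{\bo P}$ takes values in the range of $\bo P$, the Cauchy--Schwarz inequality gives
$$\|\ps(\bo x)\|^2\le\kappa^2(k/p)E_{\bo P}\|\ps_{\bo P}(\bo P\bo x)\|^2 .$$
Since $E\|\bo P\al\|^2=(k/p)E\|\al\|^2$, projection cannot increase $\are_\infty$. Thus $\mathcal E_k\le\mathcal E_p$.

If $\al$ is uniform on the unit sphere, then $\are_\infty^{1/2}=EK(\|\et\|)/EK_*(\|\et\|)$ by Result \ref{res:sphere}. For $p=5$, let $\bo e$ be uniform on the sphere of radius $\sigma$. By (\ref{five}),
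$$\are_\infty^{1/2}=\frac{4/5-2\sigma^2/5+O(\sigma^3)}{6/7-2\sigma^2/5+O(\sigma^4)}<\frac{14}{15}$$
for small $\sigma$. For $p=3$ we have $J(r,s)=1/\max(r,s)$, so that $K(s)=1-s/4$ and $K_*(s)=1-s^2/4+s^3/16$ for $s\le2$. Let $\bo e$ be uniform on the sphere of radius $1/2$. Then $\|\et\|$ has density $2s$ on $(0,1)$, and $\are_\infty^{1/2}=(5/6)/(9/10)=25/27$.

For $p=1$, let $\alpha=\pm1$ with equal probabilities and let $e$ be standard normal. If $\varphi$ is the $N(0,2)$ density, then $A=\varphi(0)+\varphi(2)$ and $\sqrt C=\int_0^2\varphi$. This gives $\are_\infty=0.8386\ldots$
\end{proof}

For $p=5$, then, large clusters have a strictly lower worst case than independent observations. For $p\le3$ the bound $0.864$ fails in large clusters, and for the Wilcoxon test it fails even with normal errors. Table \ref{tab} collects the bounds.

\begin{table}[h]
\centering
\caption{\label{tab}Least ARE over spherical models and positive designs. Entries for signs, and for ranks with $p\ge6$, are exact values rounded to three decimals.}
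\smallskip
{\small
\begin{tabular}{lccccccccc}
\hline
$p$ & 1 & 2 & 3 & 4 & 5 & 6 & 7 & 10 & 20\\
\hline
Ranks, lower bound & 0.401 & 0.401 & 0.640 & 0.734 & 0.864 & 0.879 & 0.889 & 0.914 & 0.953\\
Ranks, upper bound & 0.839 & 0.858 & 0.858 & 0.872 & 0.872 & 0.879 & 0.889 & 0.914 & 0.953\\
Signs & -- & 0.250 & 0.444 & 0.563 & 0.640 & 0.694 & 0.735 & 0.810 & 0.903\\
\hline
\end{tabular}}
\end{table}

\subsection{The role of the design and the model}

In a two-sample design $\gamma\ge-1$, because $D_B+D_C\ge0$. The value $-1$ occurs when every cluster contains the two groups in the same weighted proportions. For randomization within clusters, \citet{NLOP10} observed that the ARE falls as the intracluster correlation grows. In the worst case it falls to zero.

\begin{result}\label{res:within}
In a two-sample design with $-1\le\gamma<0$, the ARE of the rank test is at least $(1+\gamma)\mathcal E_p$ in every spherical model. If $\gamma=-1$, its infimum over spherical models is zero, for every $p$.
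\end{result}

\begin{proof}
For the first claim, note that $\bo V\le\bo A^{-1}\bo B\bo A^{-1}\le(\bs\Omega+\bs\Sigma)/\mathcal E_p$ and $\bo V_H\ge(1+\gamma)(\bs\Omega+\bs\Sigma)$.

For the second, let $\al$ be $N_p(\bo 0,t^4\bo I_p)$ with probability $t$ and $N_p(\bo 0,\bo I_p)$ otherwise, and let $\bo e=\sigma\bo N$. The rank function $\bo T_0$ of $\al$ has bounded derivatives of all orders. Let $Q\ge0$ be its divergence at $\al$. As $\sigma\to0$, we have $a\to EQ/p$ and, with $\|\cdot\|_F$ the Frobenius norm,
$$\sigma^{-2}\tr(\bo B-\bo C)\to E\|\nabla\bo T_0(\al)\|_F^2\ge EQ^2/p .$$
The limit of the ARE is therefore at most $(EQ)^2/EQ^2$.

The divergence of $\bo x\mapsto E\,\bo S(\bo x+s\bo N)$ at the origin is $b/s$ for a constant $b>0$. Conditioning on the mixture components of $\al$ and $\tilde\al$ gives $EQ\le2b$. It also shows that the mean of $Q$, given that $\al$ comes from the narrow component, is at least $b/(\sqrt2\,t)$. Hence $EQ^2\ge b^2/(2t)$ and $(EQ)^2/EQ^2\le8t$. Now let $t\to0$.
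\end{proof}

The additive structure (M1) is needed as well. Give each cluster a uniform direction $\bo u$, and let its members be $\ep_i=\xi_i\bo u+\sigma\bo N_i$. Here the $\xi_i$ are independent, and equal $k$ with probability $1/(k+1)$ and $-1$ otherwise. The members are exchangeable, spherical and uncorrelated, so $\bo C=\bo 0$ for the identity score. For the rank score, $E\{\bo T(\ep_i)\mid\bo u\}$ tends to a nonzero multiple of $\bo u$ as $k\to\infty$ and $\sigma\to0$. Hence $\bo C\ne\bo 0$ for suitable fixed $k$ and $\sigma$, and the ARE in a cluster randomized design with clusters of size $m$ is $O(1/m)$. The distributional assumptions (D1)--(D3) of \citet{NLOP10} hold in this example, so they alone give no efficiency guarantee.

\section{Concluding Remarks}

For comparisons between clusters, the efficiency loss of spatial ranks under the mixed model is bounded, however large the clusters are. In spherical models of dimension at least six, the rank test needs asymptotically at most $14\%$ more clusters than the normal theory test, and its worst case is the same as with independent observations. For comparisons balanced within clusters, ranking the pooled observations offers no such protection.

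The covariance inequalities apply also to multilevel data. Suppose that $\ep$ is a sum of independent spherical effects and that two observations share some of them. Take $\al$ to be the sum of the shared effects and $\bo e$ the rest. The standardized covariance $\bo A^{-1}\bo C\bo A^{-1}$ of the two rank scores is then at most $1/\mathcal E_p$ times the covariance of the two observations. If treatments are assigned at the top level, all these covariances enter the variance of the score statistic with positive semidefinite coefficients, and the same comparison of variances follows.

We have not determined $\mathcal E_p$ for $p\le5$. In particular, we do not know whether $\mathcal E_4\ge0.864$. We also do not expect the constant $h_0$ of Result \ref{res:univ} to be sharp; the best constant lies between $0.401$ and $0.839$.

\end{document}
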